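# Monotone reduced form voting beyond two types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents who choose between two alternatives by a symmetric and monotone voting rule. Lang and Mishra showed that when agents have two types, $n+2$ linear inequalities characterize the implementable interim allocation probabilities under any exchangeable prior. We determine how far this extends to a fixed number $r$ of ordered types. Polynomially many inequalities in the interim probabilities suffice for every exchangeable prior if and only if $r\le3$. With four types, some priors require $n^{\Omega(\log n)}$ inequalities. With $r\ge5$ types, some priors require $2^{\Omega(n^{r/2-1})}$, and this is optimal up to a factor $\log n$ in the exponent. The threshold between three and four types persists when types are i.i.d. conditional on a state.

## 1. Introduction

A reduced form characterization lets a designer optimize over interim allocation probabilities without writing down a mechanism. For single object auctions, this is the role of Border's theorem (Border, 1991). For public decisions, Gopalan, Nisan and Roughgarden (2018) showed that no tractable analogue exists in general, unless the polynomial hierarchy collapses.

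Lang and Mishra (2022) found that symmetry changes the picture. With two alternatives and two types, the reduced forms of symmetric monotone voting rules are described by $n+2$ inequalities. Their result allows arbitrary correlation, as long as the prior is exchangeable. But agents may be indifferent, or may differ in how strongly they favor an alternative. We ask: *for how many types does a short description survive?*

There is reason to expect one for every fixed number $r$ of ordered types. The reduced form has only $r$ coordinates, and there are only polynomially many profiles up to symmetry. Indeed, polynomially many inequalities suffice if we drop monotonicity. They also suffice if we keep monotonicity and assume independent types.

We show that the expectation is correct for three types and false for four or more. The table gives the number of inequalities needed under the worst exchangeable prior.

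| Types | Number of inequalities | Source |
|---|---|---|
| $r=2$ | at most $n+2$ | Lang and Mishra (2022) |
| $r=3$ | $O(n^{10})$ | Theorem 1 |
| $r=4$ | between $n^{\Omega(\log n)}$ and $2^{O(n\log n)}$ | Theorems 2 and 3 |
| $r\ge5$ | between $2^{\Omega(n^{r/2-1})}$ and $2^{O(n^{r/2-1}\log n)}$ | Theorems 2 and 3 |

The case $r=3$ covers strategy-proof voting with indifference. For $r=5$, the lower bound gives a five-dimensional polytope of reduced forms with $2^{\Omega(n^{3/2})}$ facets. The lower bounds use no complexity assumption, and the priors have full support. Theorem 4 gives superpolynomial lower bounds for all $r\ge4$ even when correlation arises only through a common state.

Like Lang and Mishra, we count inequalities in the interim probabilities alone. If auxiliary variables are allowed, the ex-post problem is itself a linear program of polynomial size for fixed $r$. Our lower bounds say that passing to the reduced form can make this program superpolynomially larger.

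Section 2 sets up the model. Sections 3 and 4 treat three types and four or more types, and Section 5 treats conditionally independent priors. Section 6 discusses earlier work. The proofs of the theorems are in Appendix A.

## 2. The model

There are $n\ge2$ agents and two alternatives, $a$ and $b$. Each agent has a type in $\{0,1,\ldots,d\}$, where $d=r-1$ and higher types favor $a$ more. The number $r$ is fixed, and implied constants may depend on it.

Up to a permutation of agents, a type profile is a point of
$$X=\{x\in\mathbb Z^d: n\ge x_1\ge\cdots\ge x_d\ge0\},$$
where $x_i$ counts the agents whose type is at least $i$. Setting $x_0=n$ and $x_{d+1}=0$, the number of agents of type $t$ is $x_t-x_{t+1}$.

**Exchangeable prior.** An exchangeable prior is given by a probability distribution $B$ on $X$. We assume that each type $t$ has positive marginal probability $\pi(t)$.

**Voting rule.** A symmetric voting rule is a map $q:X\to[0,1]$ giving the probability of $a$. Its interim allocation probabilities are
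$$Q(t)=\frac1{n\pi(t)}\sum_{x\in X}(x_t-x_{t+1})\,q(x)B(x).$$
The rule is *monotone* if raising an agent's type never lowers the probability of $a$. Equivalently, $q$ is nondecreasing in the coordinatewise order on $X$. If the types are "prefers $b$", "indifferent" and "prefers $a$", monotonicity is strategy-proofness. If the types are $r$ valuations for a public project, it is dominant strategy implementability with transfers.

**Definition 1.** Let $\mathcal P(B)\subseteq\mathbb R^r$ be the set of interim allocation probabilities of symmetric monotone rules. Let $f_r(n)$ and $v_r(n)$ be the largest numbers of facets and of extreme points of $\mathcal P(B)$ over exchangeable priors $B$.

A description of $\mathcal P(B)$ within its affine hull needs one inequality per facet. Since the dimension is at most $r$,
$$f_r(n)\le v_r(n)^r\qquad\text{and}\qquad v_r(n)\le f_r(n)^r. \tag{1}$$

**Upsets.** A subset $U$ of a partially ordered set is an *upset* if $x\in U$ and $x\le x'$ imply $x'\in U$. Every monotone rule is a convex combination of indicators of upsets, namely its upper level sets. For a finitely supported measure $\mu$ on $\mathbb Z^d$, define
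$$P(\mu)=\operatorname{conv}\Big\{\sum_{x\in U}\mu(x)\,(1,x): U\text{ an upset}\Big\}.$$
Then $\mathcal P(B)$ is linearly isomorphic to $P(B)$. In the definition of $P(\mu)$, we may take upsets of any set that contains the support of $\mu$.

For an affine function $\ell$, the *$\ell$-weight* of a set $A$ is $\sum_{x\in A}\mu(x)\ell(x)$. An upset of largest $\ell$-weight is *$\ell$-optimal*. We use three elementary facts.

- **(F1)** If no upset is optimal for two of the affine functions $\ell_1,\ldots,\ell_V$, then $P(\mu)$ has at least $V$ extreme points. This is because the exposed faces are disjoint.
- **(F2)** A small enough perturbation of $\mu$ on a given finite set does not reduce the number of extreme points. To see this, expose each extreme point by an affine function. The perturbation creates no new optimal upsets for these functions, so (F1) applies.
- **(F3)** Translating or rescaling $\mu$ changes $P(\mu)$ by a linear isomorphism. If $dM\le n$, then $X$ contains a translate of $\{0,\ldots,M\}^d$, obtained by adding $(d-i)M$ to coordinate $i$.

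**Two benchmarks.** Without monotonicity, the reduced forms make up a sum of at most $|X|=O(n^{r-1})$ segments in $\mathbb R^r$. Such a sum has polynomially many facets. Under an independent prior, monotone implementation adds only the inequalities $Q(0)\le\cdots\le Q(d)$ (Gutmann et al., 1991; Gershkov et al., 2013). A superpolynomial lower bound must therefore use both monotonicity and correlation.

## 3. Three types

With indifference, there are $2^{n+1}$ deterministic symmetric strategy-proof rules; see Basile, Rao and Bhaskara Rao (2020). Nevertheless, their reduced forms always have a polynomial description.

**Theorem 1.** *Let $r=3$. For every exchangeable prior $B$, the polytope $\mathcal P(B)$ has $O(n^{10})$ extreme points and $O(n^{10})$ facets. The implied constant is absolute.*

We have not tried to optimize the exponent. The proof cuts an optimal rule along a diagonal $x_1-x_2=j$. It shows that the diagonal can be chosen so that each of the two pieces comes from a list of polynomial size.

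Lang and Mishra observe that with two types, the extreme monotone rules are exactly those with extreme reduced forms. Theorem 1 shows that indifference destroys this coincidence. Under any prior with full support, only an exponentially small fraction of the deterministic strategy-proof rules have extreme reduced forms.

## 4. Four or more types

Our main result is that Theorem 1 cannot be extended to more types.

**Theorem 2.** *For all large $n$, there are exchangeable priors $B$ with full support such that $\mathcal P(B)$ has*

1. *at least $n^{(1/4-o(1))\log_2n}$ extreme points and $n^{\Omega(\log n)}$ facets, if $r=4$;*
2. *$2^{\Omega(n^{r/2-1})}$ extreme points and facets, if $r\ge5$.*

Here is the idea. Take an objective that rewards choosing $a$ at certain low profiles and penalizes choosing $a$ at certain high profiles. The prior can balance these terms so that an optimal monotone rule treats a whole connected group of profiles alike. Each group then acts as one binary variable. Profiles of much smaller probability make the groups interact. As the objective is tilted, the optimal rule counts through all values of a many-digit number.

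The groups lie near a hyperplane of dimension $r-2$. For $r\ge5$, there is room for about $n^{(r-2)/2}$ groups that touch pairwise. For $r=4$ the hyperplane is a plane, so we use a tree of variables with many levels each.

### 4.1 An upper bound

The poset $X$ has an antichain of size $\Omega(n^{r-2})$, since $x_1+\cdots+x_d$ takes only $O(n)$ values. Hence there are $2^{\Omega(n^{r-2})}$ deterministic monotone rules. The exponent in Theorem 2(2) is the square root of this one. The next result shows that the square root is necessary.

**Proposition 1.** *Suppose a poset with $N\ge2$ elements is partitioned into $W$ chains, and each element $x$ carries a vector $v(x)\in\mathbb R^r$. Then $\operatorname{conv}\{\sum_{x\in U}v(x):U\text{ an upset}\}$ has at most $N^{C_r\sqrt W}$ extreme points, where $C_r$ depends only on $r$.*

Fixing $x_2,\ldots,x_d$ partitions $X$ into at most $(n+1)^{r-2}$ chains. Proposition 1 and (1) therefore give the following.

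**Theorem 3.** *For fixed $r$ and every exchangeable prior $B$, the polytope $\mathcal P(B)$ has at most $2^{O(n^{r/2-1}\log n)}$ extreme points and facets.*

**Corollary 1.** *The function $f_r(n)$ is bounded by a polynomial if and only if $r\le3$. For every fixed $r\ge5$, we have $\log f_r(n)=n^{r/2-1+o(1)}$.*

For $r=4$ the two bounds are far apart, and we do not determine the rate of growth.

## 5. Conditionally independent priors

The priors in Theorem 2 put almost all their mass on a rigid pattern of vote counts. In applications, correlation usually has a simpler source. Call a prior *conditionally independent* if a state is drawn from a finite set and types are i.i.d. given the state. Sampling noise then blurs the vote counts, but it does not restore a short description.

**Theorem 4.** *For all large $n$, there are conditionally independent priors $B$, with full support and polynomially many states, such that $\mathcal P(B)$ has $n^{\Omega(\log n)}$ facets if $r=4$, and $2^{n^{\Omega(1)}}$ facets if $r\ge5$.*

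Together with Theorem 1, this places the threshold between three and four types within this class of priors as well.

## 6. Relation to the literature

The closest work is Lang and Mishra (2022), whose Theorem 3 is the case $r=2$. The hardness result of Gopalan, Nisan and Roughgarden (2018) concerns asymmetric rules, for which the dimension of the reduced form grows with $n$. In our lower bounds the dimension is fixed, and feasibility alone has a short description.

Maximizing the weight of an upset is the closure problem. Eppstein (2018) studies its parametric version, which corresponds to vectors $v(x)$ in the plane. For posets of width $W$, he bounds the number of extreme points by $O(N^{W-1}+N\log N)$. Proposition 1 reduces the exponent to $O(\sqrt W)$ and applies in every fixed dimension.

Large lower bounds in parametric optimization go back to Carstensen (1983), whose network examples are exponential in the square root of the number of variables. Quasi-polynomial examples for shortest paths appear in Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). Our Lemma 1 is a counting construction in this tradition. Those examples choose weights freely. In voting, the direction $(1,x)$ of each vector is dictated by the position of $x$ in the order, and the prior controls only its length. Theorem 1 exploits this restriction, and Lemma 2 overcomes it for $r\ge4$.

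We borrow four further tools. Representing a product of binary variables by an element that requires both is due to Rhys (1970) and Balinski (1970). The comparative statics in Appendix A.1 follow Topkis (1978). The bound on the number of scales in Appendix A.3 is a version of a lemma of Goemans, reported by Radzik (1992). We prove these three in the form needed. The fourth is Wood's (2011) theorem on clique minors in grids, which we state where it is used.

## References

Balinski, M. L. (1970). On a selection problem. *Management Science* 17.

Basile, A., S. Rao and K. P. S. Bhaskara Rao (2020). Anonymous, non-manipulable, binary social choice. arXiv:2007.01552.

Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* 59.

Carstensen, P. J. (1983). Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26.

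Eppstein, D. (2018). The parametric closure problem. *ACM Transactions on Algorithms* 14. arXiv:1504.04073.

Gajjar, K. and J. Radhakrishnan (2019). Parametric shortest paths in planar graphs. *Proceedings of FOCS*.

Gershkov, A., J. K. Goeree, A. Kushnir, B. Moldovanu and X. Shi (2013). On the equivalence of Bayesian and dominant strategy implementation. *Econometrica* 81.

Gopalan, P., N. Nisan and T. Roughgarden (2018). Public projects, Boolean functions, and the borders of Border's theorem. *ACM Transactions on Economics and Computation* 6. arXiv:1504.07687.

Gutmann, S., J. H. B. Kemperman, J. A. Reeds and L. A. Shepp (1991). Existence of probability measures with given marginals. *Annals of Probability* 19.

Lang, X. and D. Mishra (2022). Symmetric reduced form voting. arXiv:2207.09253.

Mulmuley, K. and P. Shah (2001). A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63.

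Radzik, T. (1992). Newton's method for fractional combinatorial optimization. *Proceedings of FOCS*.

Rhys, J. M. W. (1970). A selection problem of shared fixed costs and network flows. *Management Science* 17.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.

Wood, D. R. (2011). Clique minors in Cartesian products of graphs. *New York Journal of Mathematics* 17. arXiv:0711.1189.

## A. Missing proofs

### A.1 Proof of Theorem 1

A polytope of dimension at most three has at most twice as many facets as extreme points. By (F2), it is enough to count the extreme points of $P(\mu)$ for a measure $\mu$ whose support is $G=\{0,\ldots,n\}^2$.

Each extreme point comes from exactly one upset. Indeed, if two upsets are optimal for a function exposing that point, so is their union. All three then have the same mass, so they coincide.

The functions exposing a given extreme point form an open cone. Hence, for each such upset $U$, we can choose a function
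$$\ell_U(x)=c_U+\theta_U z(x)+\sigma_U(x_1+x_2),\qquad z(x)=x_1-x_2,\quad\sigma_U\in\{-1,1\},$$
for which $U$ is optimal, with the numbers $\theta_U$ all distinct.

**Step 1. Cutting along a diagonal.** Fix $j\in\{-n,\ldots,n\}$. Call $\{z<j\}$ the *left side* and $\{z>j\}$ the *right side*. A subset of $G$ is an upset if it is closed under adding a unit vector, and each such step changes $z$ by one. So once the trace $T$ of an upset on $\{z=j\}$ is fixed, its left and right parts can be chosen independently. The feasible left parts are closed under union and intersection, and so are the feasible right parts. Each part of $U$ is $\ell_U$-optimal on its side.

We use the following observation.

> $(*)$ Suppose $\ell'>\ell$ at every point of one side. If $A$ is $\ell$-optimal and $A'$ is $\ell'$-optimal on that side, for the same trace, then $A\subseteq A'$.

Comparing $A$ with $A\cap A'$ shows that $A\setminus A'$ has nonnegative $\ell$-weight. Comparing $A'$ with $A\cup A'$ shows that it has nonpositive $\ell'$-weight. So it is empty.

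Let $s_L\in[0,\infty]$ be the supremum of the constants $s\ge0$ for which the left part of $U$ is $(\ell_U+s)$-optimal. These constants form a closed interval containing $0$. Define $s_R$ in the same way. Call $j$ *right-good* for $U$ if $s_L\le s_R$, and *left-good* if $s_R\le s_L$.

**Step 2. Good parts come from a short list.** Fix $j$, the trace $T$ and the sign $\sigma_U$. We show that the upsets $U$ for which $j$ is right-good have only $O(n^4)$ different right parts.

If $s_L=\infty$, then $s_R=\infty$, and the right part is the largest feasible one. Otherwise, put $\hat\ell_U=\ell_U+s_L$. The right part of $U$ is $\hat\ell_U$-optimal, and there are at least two $\hat\ell_U$-optimal left parts. Choose a point $e(U)$ that belongs to one of them and not to another.

Suppose $U\ne U'$ and $e(U)=e(U')$. The difference $\hat\ell_{U'}-\hat\ell_U$ is a nonconstant affine function of $z$. By $(*)$ and the choice of $e(U)$, it is neither positive on the whole left side nor negative on the whole left side. So it vanishes at some real $z\le j-1$, and it has a constant strict sign on the right side. By $(*)$ again, the right parts of $U$ and $U'$ are nested.

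Each value of $e(U)$ thus accounts for at most $|G|+1$ right parts. The total is at most $|G|(|G|+1)+1=O(n^4)$. The same bound holds for left parts when $j$ is left-good.

**Step 3. Choosing the diagonal.** Every $j$ is left-good or right-good for $U$. The index $-n$ is left-good because its left side is empty. Likewise, $n$ is right-good. Let $j$ be the largest left-good index below $n$. Then $j+1$ is right-good.

The upset $U$ is determined by $j$, its trace on $\{z\in\{j,j+1\}\}$, its left part at $j$, and its right part at $j+1$. The two diagonals together form a chain, so there are $O(n)$ traces. Summing over the two signs, the number of possibilities is $O(n\cdot n\cdot n^4\cdot n^4)$. ∎

### A.2 Proof of Theorem 2

We first construct an optimization problem with many solutions, and then encode it in a prior.

Let $H$ be a finite graph in which each node $g$ has a sign $\sigma(g)\in\{-1,1\}$. A *program on $H$ with $L$ levels* is a family of functions
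$$F_\lambda(y)=\sum_g\sum_{i=1}^{y_g}(c_{g,i}+\lambda s_g)+\sum_{gh\in E(H)}J_{gh}\,y_gy_h,\qquad y\in\{0,\ldots,L\}^{V(H)},$$
where $J_{gh}>0$ and $\sigma(g)s_g>0$. A *solution* is a vector $y$ that uniquely maximizes $F_\lambda$ for some $\lambda\in[0,1]$.

Call $H$ a *$K$-counter* if the following hold. Each node $g$ has a rank $k(g)\in\{1,\ldots,K\}$, and every rank occurs. For each $j<k(g)$, node $g$ has one designated *input*, of rank $j$ and sign $-\sigma(g)$. The edges of $H$ are the pairs formed by a node and one of its inputs.

**Lemma 1.** *For every $L\ge1$, a $K$-counter carries a program with $L$ levels and at least $(L+1)^K$ solutions.*

*Proof.* Put $R=L+1$. Let $\lambda_g=\lambda$ for positive nodes and $\lambda_g=1-\lambda$ for negative nodes. Define
$$\rho_g=R^{k(g)}\Big(\lambda_g-\sum_{h\text{ input of }g}(L-y_h)R^{-k(h)}\Big),\qquad F^g=\sum_{i=1}^{y_g}(\rho_g-i).$$
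Let $F_\lambda=\sum_g\varepsilon^{k(g)}F^g$, where $\varepsilon=1/(10|V(H)|R^{2K+1})$. This is a program, with $s_g=\sigma(g)(\varepsilon R)^{k(g)}$ and $J_{gh}=\varepsilon^{k(g)}R^{k(g)-k(h)}$ for each input $h$ of $g$.

Given $\tau\in\{0,\ldots,L\}^K$, take $\lambda=\sum_j\tau_jR^{-j}+R^{-K}/2$. Then $1-\lambda$ has the same form, with digits $L-\tau_j$. Let $y^*_g$ be digit number $k(g)$ of $\lambda_g$. We claim that $y^*$ is the unique maximizer.

Suppose $y$ agrees with $y^*$ on the inputs of $g$. Then $\rho_g$ lies between $y_g^*$ and $y^*_g+1$, at distance at least $R^{-K}/2$ from both. So any choice $y_g\ne y_g^*$ lowers $F^g$ by at least $R^{-K}/2$.

Now take any $y\ne y^*$, and let $k$ be the least rank at which they differ. Terms of rank below $k$ are unchanged. Terms of rank $k$ lose at least $\varepsilon^kR^{-K}/2$ in total. Since $|F^g|\le2R^{K+1}$ always, terms of higher rank gain at most
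$$4|V(H)|R^{K+1}\varepsilon^{k+1}=0.4\,\varepsilon^kR^{-K}.$$
Hence $F_\lambda(y^*)-F_\lambda(y)\ge\varepsilon^KR^{-K}/10$. Different $\tau$ give different $y^*$. ∎

Put $D=d-1=r-2\ge2$. A *layout* of $H$ in the grid graph $\{1,\ldots,m\}^D$ consists of disjoint connected sets $A_g$ and an integer $\omega$ such that:

- for each edge $gh$, some grid edge joins $A_g$ to $A_h$;
- each $A_g$ contains a vertex $u$ with $\sigma(g)(u_1-\omega)\ge0$.

**Lemma 2.** *Suppose $H$ has a layout in $\{1,\ldots,m\}^D$ and carries a program with $L$ levels and at least $V$ solutions. Then there is a measure $\mu$, supported in a cube of side $O(Lm)$ in $\mathbb Z^d$, such that $P(\mu)$ has at least $V$ extreme points.*

*Proof.* Write $e_k$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

**Step 1. Spreading out the layout.** Let $G_g\subseteq\mathbb Z^D$ contain $10u$ and $10u+e_1$ for each $u\in A_g$. Add the lattice segment from $10u$ to $10u'$ whenever $u,u'\in A_g$ are adjacent.

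For each edge of $H$, name its ends $g,h$ and choose $u,\alpha$ so that $u\in A_g$ and $u+e_\alpha\in A_h$. Choose an index $\beta\ne\alpha$ in $\{1,\ldots,D\}$. Then:

- add $10u+te_\alpha$ to $G_g$ for $1\le t\le4$;
- add $10u+te_\alpha$ to $G_h$ for $6\le t\le9$;
- add $10u+6e_\alpha-e_\beta$ and $10u+5e_\alpha-e_\beta$ to $G_h$;
- associate with the edge the point $w=10u+4e_\alpha-e_\beta$.

The resulting sets have three properties.

(i) Each $G_g$ is connected. Different sets $G_g$ are disjoint and nonadjacent.

(ii) The points $w$ are distinct and lie in none of these sets. We have $w+e_\beta\in G_g$ and $w+e_\alpha\in G_h$, and no other $w+e_k$ lies in any of the sets.

(iii) Each $G_g$ contains a point $u$ with $\sigma(g)(u_1-10\omega-\tfrac12)\ge\tfrac12$.

**Step 2. The support.** Put $\Delta=4dL$. For $u\in\mathbb Z^D$, define points of $\mathbb Z^d$ by
$$\operatorname{lo}(u)=\Delta\Big(u,-\sum_ku_k\Big),\qquad\operatorname{hi}(u)=\operatorname{lo}(u)+\Delta e_d.$$
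Note that $\operatorname{hi}(u+e_k)=\operatorname{lo}(u)+\Delta e_k$ for $k\le D$. The only strict comparisons among these points are $\operatorname{lo}(u)<\operatorname{hi}(u)$ and $\operatorname{lo}(u)<\operatorname{hi}(u+e_k)$. Each such pair differs in just one coordinate.

For each node $g$ and $1\le i\le L$, define the *layer*
$$\Lambda_{g,i}=\{\operatorname{lo}(u)-i\mathbf 1,\ \operatorname{hi}(u)-i\mathbf 1:u\in G_g\}.$$
A *link* is a pair $p<p'$ within one layer. By (i), the links of a layer form a connected graph on it.

For each edge $gh$ with point $w$, and for $1\le i,j\le L$, define the *connector* $p_{w,i,j}$ as the coordinatewise minimum of
$$\operatorname{hi}(w+e_\beta)-i\mathbf 1\in\Lambda_{g,i}\qquad\text{and}\qquad\operatorname{hi}(w+e_\alpha)-j\mathbf 1\in\Lambda_{h,j}.$$
It is obtained from $\operatorname{lo}(w)$ by subtracting $i$ in coordinate $\alpha$, $j$ in coordinate $\beta$, and $\max(i,j)$ elsewhere.

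Let $Y$ be the union of all layers and connectors. Each point of $Y$ is a *base*, $\operatorname{lo}(\cdot)$ or $\operatorname{hi}(\cdot)$, minus a vector in $[1,L]^d$. Since $\Delta>L$, the relation $p\le p'$ implies the same relation between the bases. With (i) and (ii), this gives two conclusions.

- Every point of $Y$ above a point of $\Lambda_{g,i}$ lies in some $\Lambda_{g,i'}$ with $i'\le i$.
- Every point of $Y$ above $p_{w,i,j}$ lies in $\Lambda_{g,i'}$, lies in $\Lambda_{h,j'}$, or equals $p_{w,i',j'}$, where $i'\le i$ and $j'\le j$.

For $y\in\{0,\ldots,L\}^{V(H)}$, let $U(y)$ consist of the layers $\Lambda_{g,i}$ with $i\le y_g$ and the connectors $p_{w,i,j}$ with $i\le y_g$ and $j\le y_h$. By the two conclusions, $U(y)$ is an upset of $Y$.

Conversely, consider an upset that splits no layer. If it contains $\Lambda_{g,i}$, it contains $\Lambda_{g,i'}$ for all $i'\le i$. If it contains $p_{w,i,j}$, it contains $\Lambda_{g,i}$ and $\Lambda_{h,j}$. So it equals some $U(y)$ with a set of connectors removed.

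**Step 3. The masses.** Define
$$\ell_0(p)=\frac\Delta2-\sum_kp_k,\qquad\ell_1(p)=\frac{p_1}\Delta-10\omega-\frac12.$$
On $Y$, we have $\ell_0\ge dL$ at points with base $\operatorname{lo}(\cdot)$, and $\ell_0\le-dL$ at points with base $\operatorname{hi}(\cdot)$. For a link $e=(p,p')$, let $\nu_e$ put mass $1/|\ell_0|$ at each end. For any upset $U$,
$$\int_U\ell_0\,d\nu_e=\mathbf 1[p\in U]-\mathbf 1[p'\in U]\in\{0,-1\}. \tag{2}$$

Let $\nu=\sum_ef_e\nu_e$, with coefficients $f_e>0$ chosen so that $\int_{\Lambda_{g,i}}\ell_1\,d\nu=s_g$ for every layer. To see that this is possible, take $u$ from (iii). Since $i/\Delta<\frac12$, the function $\ell_1$ has sign $\sigma(g)$ at both ends of the link $(\operatorname{lo}(u)-i\mathbf 1,\operatorname{hi}(u)-i\mathbf 1)$. Give the other links of the layer coefficient one. Give this link the least positive integer coefficient for which $\sigma(g)$ times the integral is at least one. Then rescale the layer.

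Next, define a signed measure $\gamma$. At one point $p$ of each layer $\Lambda_{g,i}$, set $\gamma(p)\ell_0(p)=c_{g,i}$. At each connector $p$ of the edge $gh$, set $\gamma(p)\ell_0(p)=J_{gh}$. Set $\gamma=0$ elsewhere. For small $\delta>0$, the measure $\mu=\nu+\delta\gamma$ is positive on $Y$, and
$$\int_U(\ell_0+\delta\lambda\ell_1)\,d\mu=\int_U\ell_0\,d\nu+\delta\Big[\int_U\ell_0\,d\gamma+\lambda\int_U\ell_1\,d\nu\Big]+\delta^2\lambda\int_U\ell_1\,d\gamma. \tag{3}$$

By (2) and connectedness, the first term is zero if $U$ splits no layer, and is at most $-\min_ef_e$ otherwise. If $U$ is $U(y)$ with some connectors removed, the bracket equals $F_\lambda(y)$ minus $J_{gh}$ for each removed connector.

So if $y$ uniquely maximizes $F_\lambda$, then $U(y)$ uniquely maximizes (3) for all small $\delta$. There are finitely many solutions, so one $\delta$ works for all of them. Now apply (F1). ∎

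By (F2) and (F3), the measure in Lemma 2 yields a prior with full support and at least $V$ extreme points, provided $Lm$ is at most a small constant times $n$. It remains to lay out counters. The claims about facets then follow from (1).

**The case $r\ge5$.** Wood (2011, Theorems 3.2 and 4.4) proves that for fixed $D\ge3$, the grid $\{1,\ldots,m\}^D$ contains $\Omega(m^{D/2})$ disjoint connected sets that are pairwise adjacent. Take $2K=\Omega(m^{D/2})$ of them.

Choose a vertex in each set, and sort the sets by the first coordinate of that vertex. Make the first $K$ sets negative and the others positive. Let $\omega$ be the first coordinate of the $K$th vertex. Assign the ranks $1,\ldots,K$ within each sign. This is a layout of the $K$-counter with one node for each rank and sign. With $L=1$ and $m=\Theta(n)$, the lemmas give $2^K=2^{\Omega(n^{r/2-1})}$ extreme points.

**The case $r=4$.** Let $T_1$ be a single node of rank one. Let $T_k$ have a root of rank $k$ whose children are the roots of copies of $T_1,\ldots,T_{k-1}$. Let signs alternate with depth, and let the inputs of a node be its children. Then $T_K$ is a $K$-counter with $m=2^{K-1}$ nodes.

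Number the nodes $1,\ldots,m$ in depth-first preorder, and let the root have depth zero. Set
$$A_g=\{(t,g):1\le t\le m-\operatorname{depth}(g)\}\ \cup\ \{(m-\operatorname{depth}(g),h):h\text{ a descendant of }g\}.$$
Each subtree occupies consecutive numbers, so $A_g$ is connected. Row $h$ consists of an initial segment belonging to $A_h$, followed by one point for each proper ancestor of $h$, starting with its parent. Hence the sets are disjoint, and each is adjacent to that of its parent. Every set meets the first column, so we may take $\omega=1$.

Finally, take $L=m=\Theta(\sqrt n)$. The number of extreme points is at least
$$(m+1)^K\ge m^{\log_2m}=n^{(1/4-o(1))\log_2n}.\qquad∎$$

### A.3 Proof of Proposition 1

Write $v(A)=\sum_{x\in A}v(x)$. Passing to the span of the vectors $v(x)$, we may assume that the polytope has full dimension $r$. We may also assume $r\ge2$. Choose one upset for each extreme point, and put $s=\lceil\sqrt W\rceil$.

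Call a set *thin* if it meets at most $s$ of the chains, and meets each in an interval. There are at most $(N^2+1)^s$ thin sets.

**Step 1. Dividing the chosen upsets into classes.** Each facet has an outer normal of the form $\pm\det(u_1,\ldots,u_{r-1},\,\cdot\,)$, where each $u_i$ is a difference of two extreme points. For each chosen $U$, add $r$ linearly independent normals of this form, taken from facets through $v(U)$. The sum $\varphi_U$ is maximized only at $v(U)$. Put $w_U(A)=\varphi_U(v(A))$.

Let $\Sigma$ be the set of integer combinations, with coefficients in $[-r,r]$, of the $p=N^r$ numbers $\det(v(x_1),\ldots,v(x_r))$. By multilinearity, $w_U(A)\in\Sigma$ for every set $A$.

Suppose $y_1,\ldots,y_t\in\Sigma$ are positive and $y_{i+1}\ge2y_i$. Their $2^t$ subset sums are distinct, and each is a combination with coefficients in $[-rt,rt]$. So $2^t\le(2rt+1)^p$, which gives $t=O(p^2)$. It follows that $\Sigma$ meets only $O(p^2)$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.

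Cut each interval that it meets into $2N^2$ equal pieces. Let $\Theta$ consist of the endpoints of the pieces, their negatives, and zero. Then $|\Theta|=N^{O(1)}$.

Put $U$ and $U'$ in the same class if $w_U(A)-\theta$ and $w_{U'}(A)-\theta$ have the same sign (positive, zero or negative) for all thin $A$ and all $\theta\in\Theta$. An arrangement of $h$ hyperplanes in $\mathbb R^r$ has $O(h^r)$ faces, so there are $N^{O(s)}$ classes. Within a class,
$$|w_U(A)-w_{U'}(A)|\le\frac{|w_U(A)|}{2N^2}\qquad\text{for every thin }A. \tag{4}$$

**Step 2. Finding a block that meets many chains.** Let $\mathcal I$ be a subfamily of one class, with at least two members. Consider the elements that lie in some but not all members of $\mathcal I$. Group them into *blocks* according to which members contain them. We claim that some block meets more than $s$ chains.

For $U\in\mathcal I$ and any upset $S$, let $\rho_U(S)=w_U(U)-w_U(S)\ge0$. Put
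$$\eta=\max_{U,U'\in\mathcal I}\rho_U(U')>0.$$
Since $\rho_U(S\cup S')+\rho_U(S\cap S')=\rho_U(S)+\rho_U(S')$, the function $\rho_U$ is subadditive under both union and intersection.

Given a block $A$, let $S$ be the intersection of the members containing it, and let $Z$ be the union of the other members. Then $A=S\setminus Z$, so $A$ meets each chain in an interval. Each of $S$ and $Z$ can be formed from at most $N$ members of $\mathcal I$. Hence $\rho_U(S)\le N\eta$ and $\rho_U(Z)\le N\eta$. Since
$$w_U(A)=\rho_U(Z)-\rho_U(S\cup Z)=\rho_U(S\cap Z)-\rho_U(S),$$
we obtain $|w_U(A)|\le N\eta$ for all $U\in\mathcal I$.

If the claim fails, every block is thin. Choose $U,U'$ with $\rho_U(U')=\eta$. Their symmetric difference is a union of at most $N$ blocks. By (4),
$$\begin{aligned}\eta&\le\rho_U(U')+\rho_{U'}(U)\\&=(w_U-w_{U'})(U\setminus U')-(w_U-w_{U'})(U'\setminus U)\le N\cdot\frac{N\eta}{2N^2}=\frac\eta2.\end{aligned}$$
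This contradiction proves the claim.

**Step 3. Bounding the size of a class.** For each chain $C$, let $m_C(\mathcal I)$ be the number of different traces on $C$ of members of $\mathcal I$. We show by induction on $|\mathcal I|$ that every nonempty subfamily of a class satisfies
$$|\mathcal I|\le\Psi(\mathcal I):=\prod_Cm_C(\mathcal I)^{1/s}.$$

This is clear if $|\mathcal I|=1$. Otherwise, take the block $A$ from Step 2 and a set $\mathcal C$ of $s$ chains that meet it. Let $\mathcal I_1$ consist of the members containing $A$, and $\mathcal I_0$ of the rest. Both are nonempty. For $C\in\mathcal C$, the two families have no trace in common, so $m_C(\mathcal I_0)+m_C(\mathcal I_1)=m_C(\mathcal I)$. By the inequality of arithmetic and geometric means,
$$\frac{\Psi(\mathcal I_0)+\Psi(\mathcal I_1)}{\Psi(\mathcal I)}\le\sum_{i=0}^1\prod_{C\in\mathcal C}\Big(\frac{m_C(\mathcal I_i)}{m_C(\mathcal I)}\Big)^{1/s}\le\sum_{i=0}^1\frac1s\sum_{C\in\mathcal C}\frac{m_C(\mathcal I_i)}{m_C(\mathcal I)}=1.$$
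This completes the induction.

Each class therefore has at most $(N+1)^{W/s}$ members. The number of extreme points is $N^{O(s+W/s)}=N^{O(\sqrt W)}$. ∎

### A.4 Proof of Theorem 4

Run the construction of Appendix A.2 with $Lm=\Theta(M)$, translated so that $Y\subseteq\{0,\ldots,M\}^d$. We choose $M$ at the end. The construction gives $V$ affine functions $\ell_\tau=\ell_0+\delta\lambda\ell_1$, one for each digit vector $\tau$, with distinct unique optimal upsets $U_\tau$. Here $V=M^{\Omega(\log M)}$ if $r=4$, and $V=2^{\Omega(M^{r/2-1})}$ if $r\ge5$.

**Step 1. The margin of optimality.** The numbers $K$, $L$ and $|Y|$ are at most polynomial in $M$. By their explicit definitions, the numbers $f_e$, the numbers $J_{gh}$ and the gap $\varepsilon^KR^{-K}/10$ are all at least $2^{-M^{O(1)}}$. The total masses of $\nu$ and $|\gamma|$ are at most $2^{M^{O(1)}}$. So we can take $\delta=2^{-M^{O(1)}}$ in (3).

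Normalize $\mu$ to a probability measure. Then $U_\tau$ beats every other upset of $Y$ in $\ell_\tau$-weight by at least $2^{-M^C}$, where $C$ depends only on $r$. We can also ensure that $\ell_\tau$ has slopes at most two in absolute value, and that on $Y$ it has the sign of $\ell_0$ and satisfies $1\le|\ell_\tau|\le O(M)$.

**Step 2. The prior.** Define an invertible affine map $\Phi$ by
$$\Phi_i(p)=\frac{d+1-i}{d+1}+\frac1{4(d+1)M}\Big(p_i+\frac1{2dM}\sum_kp_k\Big).$$
For $p\in Y$, we have $1>\Phi_1(p)>\cdots>\Phi_d(p)>0$. Draw a state $p$ from $\mu$. Then give the agents i.i.d. types, each of which is at least $i$ with probability $\Phi_i(p)$. This prior has full support and $|Y|$ states.

Define the *cloud* $C_p=\{x\in X:\|x/n-\Phi(p)\|_\infty\le M^{-3}\}$. By Hoeffding's inequality, in state $p$ the profile lies outside $C_p$ with probability at most $\xi=2d\exp(-2nM^{-6})$. Our choice of $M$ will make $\xi<1$, so the clouds are nonempty.

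Let $p\ne p'$ be states. If $p\le p'$, every coordinate of $\Phi(p')-\Phi(p)$ is at least $1/(8d(d+1)M^2)$. Otherwise, some coordinate of $\Phi(p)-\Phi(p')$ is at least that large. So for large $M$ the clouds are disjoint, and for $x\in C_p$ and $x'\in C_{p'}$,
$$x\le x'\iff p\le p'. \tag{5}$$

**Step 3. The optimal upsets.** Put $\tilde\ell_\tau(x)=\ell_\tau(\Phi^{-1}(x/n))$. Its expectation in state $p$ is exactly $\ell_\tau(p)$. The linear part of $\Phi^{-1}$ has norm $O(M)$. Hence $|\tilde\ell_\tau|=O(M)$ on $X$, and for large $M$ the function $\tilde\ell_\tau$ has the sign of $\ell_0(p)$ throughout $C_p$.

For an upset $U$ of $X$, define
$$U^\circ=\{p\in Y:\ C_p\subseteq U,\ \text{ or }\ \ell_0(p)>0\text{ and }C_p\cap U\ne\emptyset\}.$$
By (5), this is an upset of $Y$. It does not depend on $\tau$. Since $\tilde\ell_\tau$ has constant sign on each cloud, the $\tilde\ell_\tau$-weight of $U$ under the prior is at most
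$$\sum_{p\in U^\circ}\mu(p)\ell_\tau(p)+O(M\xi).$$
On the other hand, the upset of $X$ generated by the clouds of $U_\tau$ meets no other cloud, by (5). Its weight is at least $\sum_{p\in U_\tau}\mu(p)\ell_\tau(p)-O(M\xi)$.

Take $M=\lfloor n^{1/(C+7)}\rfloor$. Then $M\xi=o(2^{-M^C})$, so every $\tilde\ell_\tau$-optimal upset $U$ satisfies $U^\circ=U_\tau$. No upset is therefore optimal for two values of $\tau$. By (F1), there are at least $V$ extreme points, and hence at least $V^{1/r}$ facets. Since $M=n^{\Omega(1)}$, the theorem follows. ∎
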